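\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\PPP}{{\mathbf P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\smallskip{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Almost global convergence of low-gain integral control\\ for generic gradient-like plants with hyperbolic equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrator with a small gain of the right sign is expected to regulate any stable plant. Many plants, such as pendulums and synchronous generators, are at best almost globally stable, and we ask whether the loop inherits this property. Consider a smooth plant $\dot x=f(x,u)$, $y=g(x)$, with scalar $u$ and $y$, where $u$ lies in a compact interval $U$ and $x$ in a compact forward invariant region $K$. We assume that for each constant input the equilibria are hyperbolic, the trajectories in $K$ converge to them, and there are no cycles. We also assume that the steady-state map of each stable equilibrium has a positive derivative. The loop is closed by a saturating integrator. We prove that for an open and dense set of such plants, described by a Melnikov condition, for each attainable reference outside a compact null set, and for every small enough gain, the output converges to the reference from almost every initial state in $K\times U$. The restriction to generic plants cannot be dropped: we construct an almost globally stable plant in this class for which an open set of closed-loop trajectories oscillates forever, whatever the positive gain and the attainable reference. A second example satisfies the Melnikov condition and still has uncountably many non-convergent trajectories for every small gain.
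\end{abstract}

\section{Introduction and the control problem}\label{s1}

We study the integral control of nonlinear plants that have unstable equilibria as well as stable ones. The plant $\PPP$ is given by
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=g(x),
\end{equation}
where $u$ and $y$ are scalar and $x$ has $n$ components, some of which may be angles. The input must remain in $U=[u_{min},u_{max}]$, and $y$ should converge to a constant reference $r$. The controller is the {\em saturating integrator} of Weiss and Natarajan \cite{WN}, with gain $k>0$:
\begin{equation}\label{ctrl}
\dot u=\cS\big(u,k[r-y]\big).
\end{equation}
Here $\cS(u,w)=0$ if $u=u_{max}$ and $w>0$, or if $u=u_{min}$ and $w<0$, and $\cS(u,w)=w$ otherwise. From \cite[Sections I and III]{WN} we take the local existence and uniqueness of closed-loop trajectories, and the following estimate for the responses of the integrator to two inputs $w_1,w_2$:
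\begin{equation}\label{L1}
|u_2(t)-u_1(t)|\le|u_2(0)-u_1(0)|+\int_0^t|w_2-w_1|\,d\tau .
\end{equation}

It is shown in \cite{WN} that this loop works for small $k$ if each constant input has an exponentially stable equilibrium and the steady-state map increases at a positive rate. When these equilibria are globally attractive, any compact set can be placed in the domain of attraction, under well-posedness assumptions. However, the plant that motivated \cite{WN}, a grid-connected (virtual) synchronous generator, has an unstable equilibrium. It is at best {\em almost globally asymptotically stable} (aGAS), meaning that its stable equilibrium attracts all initial states outside a set of measure zero \cite{NW}. This situation is typical of pendulum-like systems and power systems \cite{LW3}. For such plants, the method of \cite{WN} covers compact sets that avoid the stable manifolds of the unstable equilibria, with a gain that depends on the set. It does not produce one gain that works for almost all initial states.

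There are two obstacles. First, while the state is near a saddle, the integrator reacts to the output at that saddle. After a time of order $1/k$ it may have moved $u$ to a value for which this saddle is connected to a second one. Near the second saddle, $u$ may be driven to a value for which a connection leads back. Thus the loop can have cycles, although no constant input has any. Second, the saturating integrator is not reversible, and the closed-loop semiflow can map an open set into a null set.

Informally, our main result is as follows. Suppose that on a compact forward invariant region, and for every constant input, $\PPP$ has hyperbolic equilibria, convergent trajectories and no cycles, and that the steady-state maps of its stable equilibria have positive derivatives. If a Melnikov condition holds and the attainable reference $r$ avoids a compact null set, then {\em for every small enough $k$, almost every closed-loop trajectory in this region satisfies $y\to r$} (Theorem \ref{main}). The Melnikov condition is open and dense among these plants (Theorem \ref{generic}). Without it, the conclusion can fail for every $k>0$ and every attainable $r$. With it, there can still be uncountably many trajectories that switch between saddles forever (Theorem \ref{examples}). Hence the main result cannot be obtained in the usual way, by showing that every trajectory tends to some equilibrium. We show instead that trajectories which avoid the stable equilibria separate at an exponential rate independent of $k$, while their number grows at a rate that is small with $k$.

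The low-gain results in \cite{DL,WN,SP,LW1,LW2} work inside the domain of attraction of one branch of stable equilibria. The closest almost global results that we know have a different structure. In the singular perturbation theorem of Wang and Sontag \cite{WS} the fast system is globally stable, and the exceptional set comes from the slow system. Welde, Kvalheim and Kumar \cite{WKK} treat cascades of aGAS systems under hypotheses similar to our Assumption 1, but there is no feedback. Angeli and Praly \cite{AP} prove robustness to exogenous inputs, with an exceptional set that depends on the input. Forni and Angeli \cite{FA} study singular perturbations of multistable systems through input-to-state estimates relative to all the invariant sets, including the unstable ones. A conference paper entitled {\em Almost global stability results for a class of singularly perturbed systems} is cited in \cite{LW3}; we have not been able to compare its statements with ours.

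Several of our tools are classical. Melnikov conditions for slow-fast systems appear in \cite{Sz}, and orbits that alternate between slow motion and saddle connections appear in \cite{SX}. The breaking of trajectories and the genericity argument are adapted from Morse theory \cite{Sc}. Transversality is expressed through bounded adjoint solutions as in \cite{Ma,Pa}, and the comparison of expansion with the number of orbits goes back to \cite{BR}. The main new step is Proposition \ref{maxprin}, a maximum principle for the closed-loop adjoint equation that remains valid through saturations and through non-transversal connections.

\section{Plants with several equilibria and slowly varying inputs}\label{s2}

In this section we describe our class of plants and their behaviour when the input is nearly constant.

{\bf Notation.} The state space of $\PPP$ is $M=\R^{n_1}\times\T^{n_2}$, where $\T=\R/2\pi{\mathbb Z}$ and $n_1+n_2=n$. The difference of two nearby points is regarded as a vector in $\R^n$. We fix an integer $s\ge n+2$ and assume that $f$ is of class $C^s$ and $g$ is of class $C^2$. The compact set $K\subset M$ is the closure of a nonempty open set with smooth, possibly empty, boundary. A {\em connection} at $u\in U$ is a nonconstant solution $\gamma:\R\to K$ of $\dot x=f(x,u)$ that has limits at $\pm\infty$. A {\em chain} at $u$ is a sequence of connections $\gamma_1,\dots,\gamma_q$ at $u$ with $\gamma_j(\infty)=\gamma_{j+1}(-\infty)$. It is a {\em cycle} if $\gamma_q(\infty)=\gamma_1(-\infty)$.

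\begin{framed}
{\bf Assumption 1.} For every constant $u\in U$, the vector field $f(\cdot,u)$ points strictly into $K$ on $\partial K$, and its equilibria in $K$ are hyperbolic. Every trajectory that remains in $K$ for all positive (negative) times converges to an equilibrium as $t\to\infty$ (as $t\to-\infty$). There are no cycles.
\end{framed}

\begin{remark}
The convergence and the absence of cycles follow if, for each $u$, some continuous function decreases strictly along all nonconstant trajectories. This is the case for gradient systems and for damped mechanical systems with potential forces. If $M$ is compact, we may take $K=M$.
\end{remark}

By the implicit function theorem, the equilibria in $K$ form finitely many disjoint $C^s$ {\em branches} $\Xi_1,\dots,\Xi_N:U\to K$. We put
$$A_i(u)=f_x(\Xi_i(u),u),\qquad G_i(u)=g(\Xi_i(u)).$$
The number of unstable eigenvalues of $A_i(u)$ is independent of $u$. The branch is called {\em stable} if this number is zero, and {\em unstable} otherwise. If only one branch is stable, then by the stable manifold theorem $\PPP$ is aGAS on $K$ for every constant input.

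Fix $\lambda>0$ such that the real parts of all eigenvalues of all the $A_i(u)$ have modulus greater than $3\lambda$. For $\bar u\in U$, let $E^+$ and $E^-$ be the unstable and stable subspaces of $A_i(\bar u)$, and let $\bar P=e^{A_i(\bar u)}$. On $E^\pm$ we use the norms $\|\xi\|=\sup_{t\ge0}e^{2\lambda t}|e^{\mp tA_i(\bar u)}\xi|$. These are equivalent to the Euclidean norm $|\cdot|$, and the projections onto $E^\pm$ are bounded, uniformly in $i$ and $\bar u$. The matrix $\bar P$ expands $E^+$ and contracts $E^-$ by a factor of at least $e^{2\lambda}$.

\begin{lemma}\label{break}
Let Assumption 1 hold and let $u_*\in U$. Let $x^\nu:[a_\nu,b_\nu]\to K$ be $C^1$ curves, where $a_\nu,b_\nu$ are integers, such that $b_\nu-a_\nu\to\infty$ and $\sup|\dot x^\nu-f(x^\nu,u_*)|\to0$. Along a subsequence, there are $q\in\{0,\dots,N-1\}$, integers $a_\nu=t_0^\nu<\dots<t_{q+1}^\nu=b_\nu$ whose differences tend to infinity, and equilibria $p_0,\dots,p_q$ of $f(\cdot,u_*)$, such that:

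(a) $x^\nu(t_j^\nu+\cdot)$ converges locally uniformly to a trajectory $\gamma_j$ of $f(\cdot,u_*)$. We have $\gamma_j(\infty)=p_j=\gamma_{j+1}(-\infty)$ for $0\le j\le q$, and $\gamma_1,\dots,\gamma_q$ are connections.

(b) For every $\rho>0$ there is $R$ such that, for large $\nu$ and $0\le j\le q$, we have $|x^\nu-p_j|<\rho$ on $[t_j^\nu+R,\,t_{j+1}^\nu-R]$.
\end{lemma}

\pf By the Arzel\`a--Ascoli theorem, any sequence of time translates has a subsequence converging to a trajectory of $f(\cdot,u_*)$. Surround the equilibria by disjoint closed balls. Since there are no cycles, the only trajectory that stays in such a ball for all $t\in\R$ is its centre.

Suppose that $t_j^\nu$ and $\gamma_j$ have been found, starting with $j=0$. Put $p_j=\gamma_j(\infty)$, and take $R_j$ such that $\gamma_j$ is in the interior of the ball around $p_j$ for $t\ge R_j$. Let $\tau_\nu$ be the first time after $t_j^\nu+R_j$ at which $x^\nu$ reaches the boundary of this ball, or $b_\nu$ if there is no such time. Then $\tau_\nu-t_j^\nu\to\infty$. If $b_\nu-\tau_\nu$ is bounded along a subsequence, put $t_{j+1}^\nu=b_\nu$ and stop. Otherwise put $t_{j+1}^\nu=\lfloor\tau_\nu\rfloor$. In both cases the limit $\gamma_{j+1}$ is in the ball for large negative times, so it starts at $p_j$. In the second case it reaches the boundary, so it is a connection. The $p_j$ are distinct, hence the process stops with $q<N$.

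If (b) failed, suitable translates would converge to a trajectory, different from $p_j$, that stays in the ball around $p_j$ for all $t\in\R$. \eop

\begin{lemma}\label{hyp}
Under Assumption 1 there are $\e_1,C>0$ with the following property. Let $\bar P$ be one of the matrices $e^{A_i(\bar u)}$ or its transpose. If $\xi_{m+1}=P_m\xi_m+d_m$ and $|P_m-\bar P|\le\e_1$ for $a\le m<b$, then for $a\le m\le b$,
\begin{equation}\label{bvp}
|\xi_m|\le C\Big(e^{-\lambda(m-a)}|\xi_a|+e^{-\lambda(b-m)}|\xi_b|+\max_j|d_j|\Big).
\end{equation}
\end{lemma}

\pf Denote the bracket by $\Omega_m$. We may assume that it is positive, and we put $Q=\max|\xi_m|/\Omega_m$. Regard $(P_m-\bar P)\xi_m+d_m$ as a forcing term. Solve for the stable component forward from $a$, and for the unstable component backward from $b$. Since $\Omega_j\le e^{\lambda|j-m|}\Omega_m$ and the kernels decay like $e^{-2\lambda|j-m|}$, we get $Q\le C'(1+\e_1Q)$ with a uniform constant $C'$. Take $\e_1=1/(2C')$. \eop

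\section{A generic condition on the connections}\label{s3}

In this section we introduce the Melnikov condition and show that it is generic. For a connection $\gamma$ at $u$, let $\cN(\gamma)$ be the space of bounded row vector solutions of the adjoint equation
\begin{equation}\label{adj}
\dot\psi(t)=-\psi(t)f_x(\gamma(t),u),\qquad t\in\R.
\end{equation}
We call $\gamma$ {\em transversal} if $\cN(\gamma)=\{0\}$. This means that the unstable manifold of $\gamma(-\infty)$ and the stable manifold of $\gamma(\infty)$ meet transversally along $\gamma$.

Along any trajectory $\gamma:\R\to K$, the coefficient in \eqref{adj} tends at each end to one of the matrices $A_i(u)$. So \eqref{adj} has exponential dichotomies with rate $3\lambda$ on both half-lines \cite{Co}. This gives the following fact.

\smallskip
(F) {\em If a nonzero solution of \eqref{adj} is $O(e^{2\lambda|t|})$, then it decays exponentially at both ends, and $\gamma$ is a non-transversal connection.}
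\smallskip

For a chain $\gamma_1,\dots,\gamma_q$ at $u$, the {\em Melnikov functional} on $\cN(\gamma_1)\times\dots\times\cN(\gamma_q)$ is
$$\cM(\psi_1,\dots,\psi_q)=\sum_{j=1}^q\int_{-\infty}^\infty\psi_j(t)f_u(\gamma_j(t),u)\,dt .$$

\begin{framed}
{\bf Assumption 2.} Assumption 1 holds, the Melnikov functional of every chain is injective, and all connections at $u_{min}$ and $u_{max}$ are transversal.
\end{framed}

Injectivity says that a chain contains at most one non-transversal connection $\gamma$, and that $\cN(\gamma)$ is then spanned by one $\psi$ with $\cM(\psi)\ne0$. Let $D\subset U$ be the set of inputs that have a non-transversal connection. The set of {\em exceptional references} is
$$\cE=\{G_i(u)\ |\ u\in D,\ \Xi_i\mbox{ is unstable}\}.$$
If all connections are transversal, then Assumption 2 reduces to Assumption 1 and $\cE$ is empty. This happens, for instance, if only one branch is unstable.

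\begin{theorem}\label{generic}
The functions $f$ that satisfy Assumption 1 form an open subset of $C^s(K\times U;\R^n)$. Those that satisfy Assumption 2 are open and dense in this subset. Under Assumption 2, the sets $D$ and $\cE$ are compact and have measure zero.
\end{theorem}

\pf {\em Openness.} Let $f$ satisfy Assumption 1, let $f_\nu\to f$ and let $u_\nu\to u_*$. The boundary condition and the hyperbolic equilibria persist. By Lemma \ref{hyp}, a half-trajectory of $f_\nu(\cdot,u_\nu)$ that remains close to one equilibrium converges. So a non-convergent half-trajectory in $K$ is at a fixed distance from all equilibria at infinitely many integer times. If there were one for every $\nu$, we could choose intervals containing $\nu$ such times, contrary to Lemma \ref{break}(b).

Next take, for each $\nu$, a chain of $f_\nu(\cdot,u_\nu)$, of length independent of $\nu$. By Lemma \ref{hyp}, none of its connections stays close to a single equilibrium. Apply Lemma \ref{break} to each connection, on intervals so long that $\gamma_0$ and $\gamma_{q+1}$ are constant and the omitted tails converge uniformly to them. Each time we get $q\ge1$. By concatenation we obtain a chain of $f(\cdot,u_*)$ whose end points are the limits of the original end points. In particular, cycles (which may be taken of length at most $N$) would produce a cycle. Hence Assumption 1 is open.

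Suppose in addition that the connections carry bounded adjoint solutions, normalized so that the largest of their suprema is 1. By Lemma \ref{break}(b) and by Lemma \ref{hyp} in reversed time, each of them is bounded by $Ce^{-\lambda\tau(t)}$, where $\tau(t)$ is the distance from $t$ to $\{t_1^\nu,\dots,t_q^\nu\}$. Therefore their translates converge, along a subsequence, to bounded adjoint solutions on the limit chain, not all zero. The values of $\cM$ converge as well, by dominated convergence. Thus a violation of Assumption 2 passes to the limit, so this assumption is open. Taking $f_\nu=f$, we see also that $D$ is closed.

{\em Density.} Let ${\mathcal C}$ be the separable Banach space of continuous functions $\R\to\R^n$ with limits at $\pm\infty$, and let ${\mathcal C}^1$ consist of those whose derivative is also in ${\mathcal C}$. Angles are lifted to $\R$. By \cite[Lemma 4.2]{Pa}, for a connection $\gamma$ the operator $\xi\mapsto\dot\xi-f_x(\gamma,u)\xi$ is Fredholm. Its range consists of those $h$ for which $\int\psi h\,dt=0$ for all $\psi\in\cN(\gamma)$. Its index is the unstable dimension of $\gamma(-\infty)$ minus that of $\gamma(\infty)$. This is stated in \cite{Pa} for bounded functions. It holds also from ${\mathcal C}^1$ to ${\mathcal C}$, because by hyperbolicity a bounded solution has limits whenever the forcing term does.

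For $1\le q<N$ consider the map
$$\Psi(\gamma_1,\dots,\gamma_q,u,f)=\big(\dot\gamma_j-f(\gamma_j,u)\big)_{j=1}^q\in{\mathcal C}\times\dots\times{\mathcal C}.$$
Here each $\gamma_j\in{\mathcal C}^1$ has its closure in the interior of $K$, $u$ is interior to $U$, and $f$ satisfies Assumption 1. This map is of class $C^s$, and the chains form a relatively open part of its zero set.

At a chain, $D\Psi$ is onto. Otherwise some nonzero $(\psi_j)\in\prod\cN(\gamma_j)$ would satisfy $\sum_j\int\psi_j\tilde f(\gamma_j,u)\,dt=0$ for all variations $\tilde f$. Take $j$ with $\psi_j\ne0$. A small ball around $\gamma_j(0)$ misses the other connections of the chain, and meets $\gamma_j$ only for $t$ near 0. Choosing for $\tilde f$ a nonnegative bump in this ball, multiplied by $\psi_j(0)^\top$, gives a contradiction.

So the chains form a separable $C^s$ Banach manifold, and its projection to $f$ is Fredholm of index at most $n+1<s$. By the Sard--Smale theorem \cite{Sm}, the regular values of this projection are residual. For a regular value $f$, the derivative of $\Psi$ with respect to $(\gamma_1,\dots,\gamma_q,u)$ is onto at every chain. By the description of the range above, this means that $\cM$ is injective. The same argument, with $q=1$ and $u$ fixed at an end point of $U$, gives transversality there for a residual set of $f$. Density follows.

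{\em Measure.} Fix $f$ satisfying Assumption 2. The pairs $(\gamma,u)$, where $\gamma$ is a connection at an interior $u$, form a separable $C^s$ manifold with components of dimension at most $n+1$. A tangent vector $(\xi,v)$ satisfies $\dot\xi-f_x\xi=f_uv$, so that $\cM(\psi)v=0$ for all $\psi\in\cN(\gamma)$. If $\gamma$ is not transversal, this forces $v=0$. Thus $D$ consists of critical values of $(\gamma,u)\mapsto u$, and it is null by Sard's theorem. The $G_i$ are Lipschitz, so $\cE$ is compact and null too. \eop

\section{The closed-loop system and its linearizations}\label{s4}

In this section we count closed-loop trajectories and then study the adjoint equation along them. We work under Assumption 2, with $r$ in a compact set $\cR\subset\R\setminus\cE$. The closed-loop state space is
$$X=K\times U.$$
It is forward invariant, and $|\dot u|=O(k)$ on it. By \eqref{L1} and Gronwall's inequality, the time-one map $F:X\to X$ of \eqref{plant}, \eqref{ctrl} is Lipschitz, uniformly for $k\le1$.

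{\bf Notation.} We write $z=(x,u)$, and $z_m=(x_m,u_m)$ for the state at the integer time $m$. The time-one map of $\PPP$ with constant input is $\varphi(x,u)$. We fix a sufficiently small $\rho>0$, and then take $k$ sufficiently small, depending on $\PPP$, $\cR$ and $\rho$. The positive constants $C,c$, and those implied by $O(\cdot)$, do not depend on $k$, on $r$ or on the trajectory. We put
$$\ell=\lfloor k^{-1/4}\rfloor,\qquad T=\ell^2 .$$
On a time interval of length $T$, the input changes by $O(k^{1/2})$.

A trajectory is {\em near} the branch $\Xi_i$ at time $m$ if $|x_m-\Xi_i(u_m)|<\rho$. If it is near no branch, then $m$ is a {\em far time}. Since $\rho$ and $k$ are small, two consecutive times that are not far belong to the same branch. An integer interval is a {\em stay} at $(i,\bar u)$ if
$$|z_m-(\Xi_i(\bar u),\bar u)|<2\rho$$
throughout it. An interval of length at most $T$ without far times is a stay, for any $\bar u\in U$ sufficiently close to the values of $u$ on it.

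Suppose that two trajectories of $\PPP$, with inputs $u,u'$ of speed $O(k)$, have a common stay at $(i,\bar u)$. By the mean value theorem, Lemma \ref{hyp} then applies to $\xi_m=x_m'-x_m$, with
\begin{equation}\label{forcing}
|d_m|\le C\max_{[m,m+1]}|u'-u| .
\end{equation}

\begin{lemma}\label{count}
There is an integer $J$ such that the following holds for all small $k$.

(a) A trajectory in $X$ has at most $J$ far times in any interval of length $T$.

(b) For every integer $b\ge1$, $X$ can be partitioned into at most $e^{\lambda(b+T)/2}$ sets such that any two trajectories starting in the same set satisfy $|z_m-z_m'|\le k^2$ for $0\le m\le b$.
\end{lemma}

\pf If (a) failed, we would have gains tending to zero and intervals of length $T$ with more and more far times. Along a subsequence, the inputs on these intervals converge uniformly to a constant. This contradicts Lemma \ref{break}(b).

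For (b), partition $X$ into $O(k^{-3(n+1)})$ cells of diameter at most $k^3$. For a trajectory on $[0,T]$, mark the far times, their neighbours, and the times $0$ and $T$. Its {\em record} consists of the set of far times and of the cells visited at the marked times. At most $3J+2$ times are marked. So the number of records is at most $k^{-C}$, which is less than $e^{\lambda T/2}$ for small $k$.

Take two trajectories with the same record, and let $\delta=\max_{0\le m\le T}|z_m-z_m'|$. By \eqref{L1}, $|u-u'|\le k^3+CkT\delta$ on $[0,T]$. Two successive marked times that are not adjacent bound a common stay. Hence \eqref{bvp} and \eqref{forcing} give $\delta\le C(k^3+kT\delta)$. Since $kT\le k^{1/2}$, we get $\delta\le k^2$ for small $k$. Now classify the initial states by their records on $\lceil b/T\rceil$ consecutive intervals. \eop

The map $F$ need not be differentiable, so we use a substitute for its derivative. Call $z$ {\em unsaturated} if $u$ is at distance at least $k^{1/2}$ from the end points of $U$. Within distance $k^2$ from such a point, $F$ is the time-one map of a $C^2$ differential equation. Its first two derivatives are then uniformly bounded, and
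\begin{equation}\label{DF}
DF(z)=\begin{bmatrix}\varphi_x(z)&\varphi_u(z)\\0&1\end{bmatrix}+O(k).
\end{equation}
Given a constant $C_0$, we call a matrix $L$ {\em admissible} at $z$ if
\begin{equation}\label{A1}
\left|L-\begin{bmatrix}\varphi_x(z)&d\\0&\theta\end{bmatrix}\right|\le C_0k\quad\mbox{for some } d\in\R^n,\ \theta\in\R \mbox{ with } |d|\le C_0,\ |\theta|\le1,
\end{equation}
and moreover
\begin{equation}\label{A2}
|L-DF(z)|\le C_0k^2\quad\mbox{if $z$ is unsaturated.}
\end{equation}

\begin{lemma}\label{admiss}
There is a $C_0$ such that the following holds for all small $k$.

(a) If $z,z'\in X$ and $|z'-z|\le k^2$, then $F(z')-F(z)=L(z'-z)$ with $L$ admissible at $z$.

(b) If all the iterates $F^m$ are differentiable at an interior point $z$ of $X$, then $DF^{m+1}(z)=L_mDF^m(z)$ with $L_m$ admissible at $F^m(z)$.
\end{lemma}

\pf At an unsaturated point, take the mean of $DF$ over the segment in (a), and $DF$ itself in (b). At any other point, write $\zeta=(\xi,v)=z'-z$ and $(\xi^+,v^+)=F(z')-F(z)$. By \eqref{L1} and the variation of constants formula,
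$$|v^+|\le|v|+Ck|\zeta|,\qquad|\xi^+-\varphi_x(z)\xi|\le C|v|+Ck|\zeta| .$$
In case (b), passing to the limit in difference quotients gives the same inequalities at $F^m(z)$, for $\zeta=DF^m(z)e$ and $(\xi^+,v^+)=DF^{m+1}(z)e$, with $e$ arbitrary. In both cases $\zeta\mapsto(\xi^+,v^+)$ defines a linear map on a subspace of $\R^{n+1}$. By the Hahn--Banach theorem, $v^+$ and each component of $\xi^+-\varphi_x\xi$ extend linearly to $\R^{n+1}$ with the same bounds. The extended map satisfies \eqref{A1}. \eop

We fix this $C_0$. An {\em adjoint sequence} on $[a,b]$, along a trajectory in $X$, is a sequence of row vectors $\omega_m=(\psi_m,\eta_m)\in\R^n\times\R$ such that
$$\omega_m=\omega_{m+1}L_m\qquad(a\le m<b),$$
with $L_m$ admissible at $z_m$. Its {\em weighted size} is $W_m=e^{\lambda m}|\omega_m|$.

\begin{proposition}\label{maxprin}
For all small $k$ and all $r\in\cR$, the following holds. If the weighted size of an adjoint sequence on $[a,b]$ attains a positive maximum at a point $m\le b-\ell$, then $m<a+\ell$ and $\omega_a\ne0$.
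\end{proposition}

\pf Suppose that this fails for a sequence of gains $k\to0$. We omit the index of this sequence and pass to subsequences freely. After shifting time, scaling and restricting, we have adjoint sequences on $[a,\ell]$ with
\begin{equation}\label{norm}
|\omega_0|=1,\qquad|\omega_m|\le e^{-\lambda m},
\end{equation}
where either $a=-\ell$, or $-\ell<a<0$ and $\omega_a=0$. We may assume that $r\to r_*\in\cR$, that $u\to u_*$ uniformly on $[a,\ell]$, that $x$ converges locally uniformly to a trajectory $\gamma$ of $f(\cdot,u_*)$, and that each $\omega_m$ converges.

{\em Step 1: $\gamma$ is a non-transversal connection.} By \eqref{A1},
\begin{equation}\label{rec}
\psi_m=\psi_{m+1}\varphi_x(z_m)+O(k|\omega_{m+1}|),\qquad|\eta_m|\le(1+Ck)|\eta_{m+1}|+C|\psi_{m+1}| .
\end{equation}
So the limit of $\omega_m$ is $(\bar\psi(m),\bar\eta_m)$, where $\bar\psi$ solves \eqref{adj} along $\gamma$. If $\bar\psi=0$, then $1=|\bar\eta_0|\le|\bar\eta_m|\le e^{-\lambda m}$ for $m>0$, which is absurd. Hence $\bar\psi$ never vanishes, and this forces $a\to-\infty$. By (F), $\gamma$ is a non-transversal connection and $\bar\psi\in\cN(\gamma)$.

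Thus $u_*\in D$, so that $u_*$ is interior to $U$. For small $k$ all the points $z_m$ are therefore unsaturated. By \eqref{DF} and \eqref{A2} the matrices $L_m$ are invertible, so $a=-\ell$. Moreover,
\begin{equation}\label{eta}
\eta_m=\eta_{m+1}+\psi_{m+1}\varphi_u(z_m)+O(k|\omega_{m+1}|).
\end{equation}
In the limit, \eqref{eta} and \eqref{norm} give $\bar\eta_m=\int_m^\infty\bar\psi f_u(\gamma,u_*)\,dt$. As $m\to-\infty$, this tends to $\cM(\bar\psi)$, which is not zero.

{\em Step 2: a bound for $\psi_m$ in the past.} For $-\ell\le m\le0$ put
$$h_m=e^{2\lambda m}+k^{1/2}+e^{-\lambda(\ell+2m)},\qquad Q=\max_m|\psi_m|/h_m .$$
Note that $h_{m+j}\le e^{2\lambda|j|}h_m$. Summing the second relation in \eqref{rec} and using $k^{1/2}\ell\le1$, we obtain
\begin{equation}\label{etab}
|\omega_m|\le C(1+Q)(1+h_m),\qquad\mbox{hence}\qquad k|\omega_m|\le Ck^{1/2}(1+Q)h_m .
\end{equation}

We claim that $Q$ is bounded. Suppose that $Q\to\infty$, and let $m_k$ be a point where the maximum is attained. By \eqref{norm},
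$$|\psi_m|/h_m\le\min\{e^{3\lambda|m|},\,e^{\lambda(m+\ell)}\},$$
so that $m_k\to-\infty$ and $m_k+\ell\to\infty$. The vectors $\psi_{m_k+j}/(Qh_{m_k})$ have norm at most $e^{2\lambda|j|}$, and norm 1 for $j=0$. By \eqref{rec} and \eqref{etab}, they converge to the samples of a nonzero solution of \eqref{adj} along the limit of $x(m_k+\cdot)$. By (F), this limit is a non-transversal connection. By Lemma \ref{break} on $[-\ell,\ell]$, it and $\gamma$ are, up to time shifts, two different members of one chain. This contradicts Assumption 2 and proves the claim.

It follows that $|\psi_m|\le C(e^{2\lambda m}+k^{1/2})$ on $[-\ell/4,0]$, and that $\omega_m$ is bounded on $[-\ell/4,\ell]$. For $m\in I=[-\ell/4,-\ell/8]$ and any fixed integer $R>0$, \eqref{eta} gives $|\eta_m-\eta_{-R}|\le C(e^{-2\lambda R}+k^{1/2}\ell)$. Letting first $k\to0$ and then $R\to\infty$, we get
\begin{equation}\label{past}
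\psi_m=O(k^{1/2}),\qquad\eta_m\to\cM(\bar\psi),\qquad\mbox{uniformly for }m\in I .
\end{equation}

{\em Step 3: an almost conserved quantity.} Put
$$H_m=\omega_m\dot z(m)=\psi_mf(z_m)+k\eta_m[r-g(x_m)] .$$
Since $DF(z_m)\dot z(m)=\dot z(m+1)$, \eqref{A2} shows that $H_m-H_{m+1}=O(k^2)$ on $[-\ell/4,\ell)$. By \eqref{norm}, $H_\ell=O(e^{-\lambda\ell})$. Therefore
\begin{equation}\label{Hsmall}
H_m=O(e^{-\lambda\ell}+k^2\ell)=o(k),\qquad\mbox{uniformly for }m\in I .
\end{equation}

By Lemma \ref{break} on $[-\ell,\ell]$, $I$ contains an interval of length at least $c\ell$ on which $x$ is within $\rho$ of one equilibrium $\Xi_i(u_*)$. This equilibrium precedes $\gamma$ in the chain, so a connection starts from it, and it is unstable. Let $m$ be an integer nearest to the middle of this interval. Compare $x$ with the constant trajectory $\Xi_i(u_m)$, using \eqref{bvp} and \eqref{forcing}. This gives
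$$|x_m-\Xi_i(u_m)|\le C(e^{-c\ell}+k\ell)=O(k^{3/4}).$$
Thus $f(z_m)=O(k^{3/4})$, and by \eqref{past} we have $\psi_mf(z_m)=O(k^{5/4})$ and
$$H_m/k\to\cM(\bar\psi)\,[r_*-G_i(u_*)] .$$
This limit is not zero, because $G_i(u_*)\in\cE$ and $r_*\notin\cE$. This contradicts \eqref{Hsmall}. \eop

We now use this proposition to carry the unstable directions from one stay to another. For a stay at $(i,\bar u)$, split $\R^{n+1}=E\oplus E'$, where $E=E^+\times\{0\}$ and $E'=E^-\times\R$. On $E'$ we use the norm $\|(\xi,v)\|=\|\xi\|+|v|/\rho$. The components of a vector $\zeta$ are denoted by $\zeta^E$ and $\zeta'$. For an adjoint sequence, let $\alpha_m$ and $\beta_m$ be the norms of the restrictions of $\omega_m$ to $E$ and to $E'$.

\begin{lemma}\label{transport}
Let $k$ be small and let $\omega$ be an adjoint sequence on $[a,b]$, where $b\ge a+2\ell$. Suppose that $[b-2\ell,b]$ is a stay, that $\omega_b\ne0$ and that $\beta_b\le4\alpha_b$. Then $\omega_a\ne0$. If $[a,a+2\ell]$ is also a stay, then, using its splitting at time $a$,
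$$\beta_a\le\alpha_a,\qquad|\omega_b|\le Ce^{-\lambda(b-a)}|\omega_a| .$$
\end{lemma}

\pf During a stay, an admissible matrix differs from ${\rm diag}(\bar P,\theta)$ by at most $C_1(\rho+k/\rho)$ in the above norms, with $C_1$ independent of $\rho$. So for $k\le\rho^2$,
$$\alpha_m\ge e^{2\lambda}\alpha_{m+1}-2C_1\rho(\alpha_{m+1}+\beta_{m+1}),\qquad\beta_m\le\beta_{m+1}+2C_1\rho(\alpha_{m+1}+\beta_{m+1}).$$
Since $\rho$ is small, each of the cones $\beta\le\alpha$ and $\beta\le4\alpha$ is preserved backward in time, and inside them $\alpha_m\ge e^{3\lambda/2}\alpha_{m+1}$. Consequently the condition $\beta>\alpha$ is preserved forward in time, and under it $\beta_{m+1}\ge e^{-\lambda/2}\beta_m$. Thus, for $m\le m'$ in one stay,
\begin{align}
\beta_{m'}\le4\alpha_{m'}\quad&\Longrightarrow\quad W_m\ge ce^{\lambda(m'-m)/2}W_{m'},\label{back}\\
\beta_m>\alpha_m\quad&\Longrightarrow\quad W_{m'}\ge ce^{\lambda(m'-m)/2}W_m.\label{forw}
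\end{align}
Take $k$ so small that $ce^{\lambda\ell/2}>1$.

Let $W$ attain its maximum over $[a,b]$ at $m$. If $m>b-\ell$, then \eqref{back} gives $W_{m-\ell}>W_m$, which is impossible. By Proposition \ref{maxprin}, $m<a+\ell$ and $\omega_a\ne0$. Now let $[a,a+2\ell]$ be a stay. If $\beta_m>\alpha_m$, then \eqref{forw} gives $W_{m+\ell}>W_m$, again impossible. So $\beta_m\le\alpha_m$, hence $\beta_a\le\alpha_a$, and \eqref{back} gives $W_a\ge cW_m\ge cW_b$. \eop

\section{A domain of attraction of full measure}\label{s5}

In this section we prove the main result. Its first half says that almost no trajectory is trapped among the unstable equilibria. This half needs no assumption on the sign of the steady-state gain.

\begin{theorem}\label{null}
Let $\PPP$ satisfy Assumption 2 and let $\cR\subset\R\setminus\cE$ be compact. For every small enough $\rho>0$ there is $k_0>0$ such that, for all $k\in(0,k_0]$ and $r\in\cR$, the following set has Lebesgue measure zero:
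$$B=\{z\in X\ |\ |x_m-\Xi_i(u_m)|\ge\rho\ \mbox{ for all integers $m\ge0$ and all stable branches }\Xi_i\}.$$
\end{theorem}

\pf Take $\rho$ and $k$ as in Section \ref{s4}. From now on $k$ and $r$ are fixed.

{\em Step 1: saturation does not destroy the unstable directions.} Let $z\in B$. For small $k$, Lemma \ref{count}(a) shows that every interval of length $T=\ell^2$ contains $4\ell+1$ consecutive times that are not far. They form a stay at an unstable branch. Some unstable branch $\Xi_i$ occurs in this way infinitely often. Choose one such stay $[a-2\ell,a+2\ell]$, at $(i,\bar u)$ with $\bar u$ rational.

By Rademacher's theorem, almost every $z\in B$ is an interior point of $X$ at which all the $F^m$ are differentiable. For such a $z$, take a unit vector $\zeta_0\in E$. We claim that the range of $DF^a(z)$ meets the compact convex set
$$\zeta_0+\{\zeta'\in E'\ |\ \|\zeta'\|\le1/4\}.$$
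If not, some row vector $\omega_a$ vanishes on the range and is positive on this set, which implies $\beta_a<4\alpha_a$. Extend $\omega_a$ to an adjoint sequence on $[0,a]$, using the matrices of Lemma \ref{admiss}(b). Then $\omega_0=\omega_aDF^a(z)=0$, contrary to Lemma \ref{transport}. This proves the claim. Hence there is a rational vector $e\in\R^{n+1}$ such that $\zeta=DF^a(z)e$ satisfies $\|\zeta^E\|>\|\zeta'\|$.

It follows that almost every point of $B$ lies in one of countably many Borel sets $B'$, indexed by $i,\bar u,a,e$ and an integer $j\ge1$, and defined by three conditions on $z$:

(i) $[a,a+2\ell]$ is a stay at $(i,\bar u)$;

(ii) for infinitely many $b$, $[b-2\ell,b]$ is a stay at the branch $\Xi_i$;

(iii) for $|t|\le1/j$ we have $z+te\in X$, and $\Delta=F^a(z+te)-F^a(z)$ satisfies $\|\Delta^E\|-\|\Delta'\|\ge|t|/j$.

{\em Step 2: each $B'$ is null.} Let $S$ be a segment of the form $\{z_*+te\ |\ 0\le t\le1/j\}$. By Fubini's theorem, it suffices to show that $B'\cap S$ has length zero. For $b\ge a+2\ell$, let $S_b$ be the set of points of $B'\cap S$ for which $[b-2\ell,b]$ is a stay at $\Xi_i$.

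Take $z$ and $z'=z+te$ in $S_b$, both in the same set of the partition from Lemma \ref{count}(b). By Lemma \ref{admiss}(a), their differences $\Delta_m=z_m'-z_m$ satisfy $\Delta_{m+1}=L_m\Delta_m$ for $a\le m<b$, with $L_m$ admissible at $z_m$. Consider the adjoint sequences for these matrices that have $\beta_b=0$. They form a space of dimension $\dim E$, because both stays are at the same branch. By Lemma \ref{transport}, each nonzero one has $\omega_a\ne0$ and $\beta_a\le\alpha_a$. So the restriction of $\omega_a$ to $E$ determines the sequence, and by counting dimensions it can be prescribed freely. Choose it so that $\alpha_a=1$ and $\omega_a\Delta_a^E=\|\Delta_a^E\|$. Then (iii) and Lemma \ref{transport} give
$$|t|/j\le\|\Delta_a^E\|-\|\Delta_a'\|\le\omega_a\Delta_a=\omega_b\Delta_b\le Ce^{-\lambda(b-a)} .$$

Thus $S_b$ is covered by at most $e^{\lambda(b+T)/2}$ sets of diameter at most $Cj|e|e^{-\lambda(b-a)}$. Its length is therefore at most $C'e^{-\lambda b/2}$, with $C'$ independent of $b$. These bounds are summable, and by (ii) each point of $B'\cap S$ lies in infinitely many $S_b$. The Borel--Cantelli lemma completes the proof. \eop

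\begin{framed}
{\bf Assumption 3.} For every stable branch $\Xi_i$ we have $G_i'>0$ on $U$.
\end{framed}

{\bf Notation.} The set $Y$ of {\em attainable references} is the intersection of the intervals $(G_i(u_{min}),G_i(u_{max}))$ over the stable branches. For $r\in Y$, each stable branch gives one {\em regulating equilibrium} $(\Xi_i(u_r),u_r)$ of the closed loop, where $u_r=G_i^{-1}(r)$.

\begin{theorem}\label{main}
Let $\PPP$ satisfy Assumptions 2 and 3, and let $\cR\subset Y\setminus\cE$ be compact. There is $k_0>0$ such that for all $k\in(0,k_0]$ and $r\in\cR$, the regulating equilibria of \eqref{plant}, \eqref{ctrl} are locally exponentially stable, and every trajectory starting in $X=K\times U$ outside a closed set of measure zero converges exponentially to one of them. Along these trajectories $y(t)\to r$.

In particular, if only one branch is stable, then the closed-loop system is aGAS on $X$.
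\end{theorem}

\pf Convergence from a tube around a stable branch is the result of \cite[Section III]{WN}. We include a short proof, which is uniform in $r$. Put $\xi=x-\Xi_i(u)$, let $\Pi(u)$ solve $A_i^\top\Pi+\Pi A_i=-I$, and let
$$V_1=(\xi^\top\Pi(u)\xi)^{1/2},\qquad V_2=|u-u_r| .$$
We have $\dot\xi=A_i(u)\xi+O(|\xi|^2+|\dot u|)$ and $|\dot u|\le Ck(V_1+V_2)$. Moreover, $(u-u_r)\cS(u,w)\le(u-u_r)w$. So there is $\e_0>0$, independent of $k$ and $r$, such that almost everywhere while $V_1\le\e_0$,
$$\dot V_1\le-cV_1+Ck(V_1+V_2),\qquad\dot V_2\le-ckV_2+CkV_1 .$$
For small $k$, the tube $V_1\le\e_0$ is therefore forward invariant, and in it $V=k^{1/2}V_1+V_2$ satisfies $\dot V\le-ckV/2$.

Choose $\rho$ so small that $|\xi|<\rho$ implies $V_1\le\e_0$ on every stable branch. Then every trajectory starting outside $B$ converges exponentially to a regulating equilibrium, and $B$ is null by Theorem \ref{null}. The set of the remaining initial states is closed, since domains of attraction are open in $X$. \eop

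\begin{remark}
Theorem \ref{main} applies also to smooth plants on a compact manifold $M_0$ without boundary, such as a sphere or $SO(3)$. Embed $M_0$ in a Euclidean space and let $K$ be a closed tubular neighbourhood, with projection $\pi$. Lift $f$ horizontally using the normal connection, add the field $\pi(x)-x$, and use the output $g\circ\pi$. The normal component decays like $e^{-t}$, so the equilibria, the connections and the bounded adjoint solutions are unchanged. The new closed loop projects onto the original one, and the conclusion on $M_0\times U$ follows from Fubini's theorem.
\end{remark}

\begin{remark}
The bound $k_0$ is obtained by compactness and is not explicit. As in \cite{WN}, it depends on the region of interest, here $K$. We make no claim for references in $\cE$, for several inputs, or for plants whose equilibria bifurcate as $u$ varies in $U$.
\end{remark}

\section{Cycles created by the integrator}\label{s6}

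In this section we show that Assumption 2 cannot be replaced by Assumption 1 in Theorem \ref{main}, and that the null set in that theorem can be complicated.

\begin{theorem}\label{examples}
Let $K=\T^2\times[-2,2]$ and $U=[-1,1]$. There are two $C^\infty$ plants that satisfy Assumptions 1 and 3 and have exactly one stable branch, with steady-state map $G(u)=u$, such that:

(a) For the first plant, for every $k>0$ and every $r\in(-1,1)$, there is a nonempty open set of initial states in $X$ for which $\limsup y(t)\ge2$ and $\liminf y(t)\le-2$.

(b) The second plant satisfies Assumption 2, and $\cE\cap(-1,1)=\emptyset$. For every $r\in(-1,1)$ and every small $k>0$, there are closed-loop trajectories that alternate forever between two saddle branches, leaving them on either side in any prescribed order.
\end{theorem}

\pf Both plants consist of two overdamped pendulums and a first order lag. Depending on the sign of $u$, one pendulum kicks the other upward as it falls.

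Let $\sigma,\chi$ be smooth, odd and $2\pi$-periodic. We require that $\sigma>0$ on $(0,\pi)$, that $\sigma(\theta)=2\theta$ on $[0,1]$ and that $\sigma(\theta)=\pi-\theta$ on $[\pi-1,\pi]$. On $[0,\pi]$, the function $\chi$ is nonnegative, not identically zero, and supported in $(1,\pi-1)$. Let $\mu$ be smooth, with $\mu(u)=0$ for $u\ge0$. The plant is
\begin{equation}\label{ex}
\begin{aligned}
\dot x_1&=-\sigma(x_1)-\mu(-u)\chi(x_2), &\qquad \dot x_3&=-x_3+u,\\
\dot x_2&=-\sigma(x_2)+\mu(u)\chi(x_1), & y&=x_3+g_0(x_1,x_2).
\end{aligned}
\end{equation}
The equations for the angles are invariant under the rotation $(x_1,x_2)\mapsto(-x_2,x_1)$ combined with $u\mapsto-u$.

Take a constant $u\le0$. Then $x_1$ is autonomous, and it is either constant or moves from $\pi$ to $0$. In both cases $\chi(x_1(t))=0$ for large $|t|$, so $x_2$ also converges at both ends. The equilibria are the points of $\{0,\pi\}^2\times\{u\}$. They are hyperbolic, and only $(0,0,u)$ is stable. Every connection decreases $(x_1,x_2)\in\{0,\pi\}^2$ in the lexicographic order, so there are no cycles. The case $u\ge0$ is symmetric. Hence Assumption 1 holds.

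Let $T_0$ be the time in which $x_1$ falls from $\pi-1$ to $1$ when $u\le0$. Let $\Theta(\mu,\xi)\in\R$ be the value of $x_2$ after this fall, when the coupling has the constant value $\mu$ and $x_2$ starts from $\xi$. By the variational equation, both partial derivatives of $\Theta$ are positive. Also $\Theta(0,0)=0$, and $\Theta(\mu,0)\to\infty$ as $\mu\to\infty$. So there is a unique $\mu_*>0$ with $\Theta(\mu_*,0)=\pi$. For this coupling, both halves of the unstable curve of the saddle $(\pi,0)$ lead to the saddle $(0,\pi)$.

Let $\Gamma\subset\T^2$ be the union of the two closed arcs of these connections from $(\pi,0)$ to $(\pm1,\pi)$, and let $\Gamma'$ be its image under the rotation. Apart from the saddles, $\Gamma$ lies in $\pm([1,\pi)\times[0,\pi])$ and $\Gamma'$ lies in $\pm([-\pi,0]\times[1,\pi))$. So these sets are disjoint, and they contain neither $(0,0)$ nor $(\pi,\pi)$. Choose a smooth $g_0$ with
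$$g_0=4\mbox{ near }\Gamma,\qquad g_0=-4\mbox{ near }\Gamma',\qquad g_0(0,0)=0,\qquad g_0(\pi,\pi)=4 .$$
Then $G(u)=u$ on the stable branch, and $|G_i|\ge3$ on the other branches. Let $|r|<1$. Near $\Gamma$ we have $y\ge2$, so $u$ decreases at speed at least $k$ until it reaches $-1$. Near $\Gamma'$ we have $y\le-2$, and $u$ increases in the same way.

In the square $|x_1-\pi|\le1$, $|x_2|\le1$, the equations for the angles are linear and independent of $u$. A trajectory that starts there with $x_1=\pi+\e$, $\e\ne0$, leaves at time $\log(1/|\e|)$, and by then $x_2$ has been multiplied by $\e^2$. After an initial time bounded independently of $\e$, it is in the region where $g_0=4$ until it leaves.

(a) Choose $\mu$ with $\mu(u)=\mu_*$ on $[-1,-1/2]$. Fix any $k>0$, and start with $0<|x_2|\le1$ and $0<|\e|<\e_2$, with arbitrary $x_3$ and $u$. If $\e_2$ is small enough, depending on $k$, then $u$ reaches $-1$ before the trajectory leaves the square. For the next $T_0$ time units the trajectory follows $\Gamma$ at distance $O(\e^2)$, so $u$ remains equal to $-1$. It then enters the rotated square, with $|x_1|=1$ and $x_2=\pi+\e'$. Since $\Theta_\xi>0$, we have $0<|\e'|\le C\e^2<\e_2$. By symmetry the argument repeats forever. Each round contains times with $y\ge2$ and times with $y\le-2$.

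(b) Choose $\mu$ with $\mu'<0$ on $[-1,0)$, $\mu(-1/2)=\mu_*$ and $\Theta(\mu(-1),0)<3\pi$. A bounded adjoint solution has $\psi_3=0$. It follows that connections starting at $(\pi,\pi)$ or ending at $(0,0)$ are transversal. For $u\le0$, the only other connections are the two from $(\pi,0)$ to $(0,\pi)$ at $u=-1/2$, and no chain contains both.

Take $0\ne\psi\in\cN(\gamma)$ for one of these two. The product $\psi\dot\gamma$ is constant and tends to zero, so it vanishes. Since $\dot x_1\ne0$, this shows that $\dim\cN(\gamma)=1$ and $\psi_2\not\equiv0$. As $\dot\psi_2=\sigma'(x_2)\psi_2$, the function $\psi_2$ has constant sign. Hence
$$\cM(\psi)=\mu'(-1/2)\int_{-\infty}^\infty\psi_2\,\chi(x_1)\,dt\ne0 .$$
The case $u\ge0$ is symmetric, so Assumption 2 holds. Since $|G_i|\ge3$ on the unstable branches, $\cE$ does not meet $(-1,1)$.

Fix $\e_3\in(0,1)$ such that $|\Theta(\mu(u),0)-\pi|\ge2\e_3$ for $u=-1/4$ and for $u=-3/4$. An {\em entry arc} at $(\pi,0)$ is a continuous curve in $X$ on which $|x_2|=1$ and $u\ge1/8$, and along which $\e=x_1-\pi$ crosses the interval $[-\e_3,\e_3]$ from one end to the other. Entry arcs at $(0,\pi)$ are defined by symmetry.

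Given an entry arc and a sign, follow the arc from the end where $\e$ has this sign up to the first zero of $\e$. Let $u_e$ be the value of $u$ at the exit from the square. It varies continuously, it starts above $0$ if $k$ is small, and it equals $-1$ when $|\e|$ is small. So there is a compact subarc on which $u_e$ crosses $[-3/4,-1/4]$. On this subarc the time spent in the square is at least $c/k$, so that $|x_2|\le e^{-2c/k}$ at the exit. After $T_0$ more time units we have
$$|x_1|=1,\qquad u\le-1/8,\qquad x_2=\pm\Theta(\mu(u_e),0)+O(k).$$
For small $k$, the image of the subarc therefore contains an entry arc at $(0,\pi)$. Repeating this with any sequence of signs gives nested nonempty compact subarcs of the initial arc. A point in their intersection has the required trajectory. \eop

\begin{remark}
Theorem \ref{main} applies to the second plant, so its closed loop is aGAS on $X$ for small $k$, and the trajectories in (b) form a null set. By Theorem \ref{generic}, an arbitrarily $C^s$-small change of $f$ in the first plant brings it within the scope of Theorem \ref{main}. No choice of a constant positive gain has this effect.
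\end{remark}

\end{document}
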